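\documentclass[onecolumn]{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[a4paper,rmargin=2.5cm,lmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Robust Keplerian Path-following:\\ A Short Proof of the Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Negri and Prado for their sliding mode law for Keplerian orbits, with two necessary corrections to its statement. On the sliding surface, the two equations that define the desired conic have residuals obeying $y'=-\lambda y$, where the independent variable is the swept angle. This one observation replaces the auxiliary proposition, the plane-control theorem and the equivalent control of the original proof. Under the original nonsingularity assumptions, the surface is reached in finite time if the gains exceed the disturbance terms by a fixed margin. A particle that reaches it off the desired orbit then converges if and only if it sweeps an unbounded angle. Examples show that the original statement, which omits the margin and the angle condition, is false on both counts. The angle condition is automatic for elliptic targets under a sharp inequality on one design parameter, and it never holds for hyperbolic targets.
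\end{abstract}

\section{Introduction}

A path-following law prescribes the curve on which a vehicle travels and leaves its timetable free \cite{aguiar}. When the curve is a Keplerian orbit, it is determined by the angular momentum and eccentricity vectors, so it is natural to regulate these. Chang et al.~\cite{chang} did so with a Lyapunov feedback for transfers between ellipses. Negri and Prado \cite{NP} designed a sliding mode law that also rejects bounded disturbances. Their main result \cite[Theorem 2]{NP} asserts that the particle converges to a certain sliding surface and, after reaching it, converges to the desired orbit. Later applications to small bodies \cite{NPkeep,NPexpl} and gravity assists \cite{NPflyby} refer to \cite{NP} for this result, and we know of no other proof.

That proof has several layers. A proposition on constant vectors seen from a rotating frame, together with a Lyapunov function, gives a theorem on the orbital plane. A second Lyapunov function treats the full surface. The eccentricity error is not a constant vector, so its variational equation is brought in, and an unwanted forcing term is removed by solving for Filippov's equivalent control.

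Our approach is to follow the position of the particle. The desired conic is the common zero set of two functions of position, and the sliding condition says that each of them solves $y'=-\lambda y$ in the swept angle. No acceleration appears in these equations, so there is no forcing term to remove, and the plane and the eccentricity are settled together in closed form.

The ingredients are classical. Taking $1/r$ as a function of the angle is Binet's substitution \cite{goldstein}, and pairing it with the radial unit vector goes back at least to Burdet \cite{burdet}; see also Peterson et al.~\cite{peterson}. Residuals of implicit equations are the usual error signals in vector field guidance \cite{yao}, and our reaching argument is the textbook one \cite{slotine}. The formula for the derivative of the sliding variable and the exponential solution for the plane error both occur in \cite{NP}, and we derive them again here. The new step is to recognize that, on the surface, the radial and transverse eccentricity errors are the residual of the conic's focal equation and its derivative.

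We do not prove the statement of \cite{NP} word for word, because in that form it is false. Its proof tacitly uses a margin in the gain inequality, and it takes an increasing angle to be unbounded. Theorem \ref{th:main} keeps the control law, all target conics and all positive design parameters. Its two estimates hold under the original hypotheses alone, and convergence follows from them under the two tacit conditions. Three examples show that the corrections are needed: a motion that never approaches the surface, a sliding motion that escapes from an elliptic target, and the case of hyperbolic targets. The proof of the theorem does not depend on them.

\section{Problem Statement}

We keep the notation of \cite{NP}. The particle obeys
\begin{equation}\label{eq:system}
\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec a=\vec f+\vec d+\vec u,
\end{equation}
with known dynamics $\vec f$, bounded disturbance $\vec d$ and control $\vec u$. A \emph{motion} is a solution for $t\ge0$ with $\vec v$ locally absolutely continuous. Equations involving accelerations hold almost everywhere. As is customary for sliding modes \cite{filippov}, $\sgn(0)$ may take any value in $[-1,1]$.

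Let $\vec h=\vec r\times\vec v$, $r=\|\vec r\|$ and $h=\|\vec h\|$. For $r,h>0$, the radial-transverse-normal (RTN) frame is $\hat r=\vec r/r$, $\hat\theta=\hat h\times\hat r$, $\hat h=\vec h/h$, and the subscripts $R,T,N$ denote components in it. In particular, $\vec v=\dot r\hat r+(h/r)\hat\theta$. Define the swept angle by $\theta(t)=\int_0^t h/r^2\,d\tau$, and let a prime denote $d/d\theta$. Then
\begin{equation}\label{eq:binet}
\hat r'=\hat\theta,\qquad (1/r)'=-\dot r/h.
\end{equation}

Differentiating $h\hat\theta=r\vec v-\dot r\vec r$ gives $\dot h\hat\theta+h\dot{\hat\theta}=r\vec a-\ddot r\vec r$. Since $\dot{\hat\theta}\cdot\hat r=-\dot\theta$ and $\dot{\hat\theta}\cdot\hat\theta=0$, its three components are the familiar relations
\begin{equation}\label{eq:kin}
\ddot r=\frac{h^2}{r^3}+a_R,\qquad \dot h=ra_T,\qquad
\dot{\hat\theta}=-\dot\theta\,\hat r+\frac{ra_N}{h}\,\hat h.
\end{equation}

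\subsection{Two-body Problem Fundamentals}

Fix $\mu>0$. The eccentricity vector $\vec e=\vec v\times\vec h/\mu-\hat r$ has components
\begin{equation}\label{eq:e}
e_R=\frac{h^2}{\mu r}-1,\qquad e_T=-\frac{h\dot r}{\mu},\qquad e_N=0.
\end{equation}
A desired orbit is given by constant perpendicular vectors $\vec h_d\ne0$ and $\vec e_d$, of lengths $h_d$ and $e_d$. We write $\tilde{\vec e}=\vec e-\vec e_d$, and $h_{dR},h_{dT},h_{dN}$ denote the components of the \emph{unit} vector $\hat h_d=\vec h_d/h_d$. With $p=h_d^2/\mu$, the desired conic is the set where the two residuals
\begin{equation}\label{eq:res}
x=\frac pr-1-\vec e_d\cdot\hat r,\qquad z=\hat h_d\cdot\hat r
\end{equation}
vanish. Indeed, $z=0$ is its plane and $x=0$ is its focal equation.

\section{Main Results}

The two standing assumptions of \cite{NP} serve to make the control law well defined.

\begin{assumption}\label{as:1}
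Along the motion, $r>0$ and $h>0$.
\end{assumption}

\begin{assumption}\label{as:2}
Along the motion, the angle $\beta$ between $\hat h$ and $\hat h_d$ is less than $90^\circ$.
\end{assumption}

For constants $\lambda_R,\lambda_N>0$, the law of Negri and Prado is
\begin{equation}\label{eq:law}
\vec u_{RTN}=-F^{-1}\bigl(G+K\sgn(\vec s)\bigr)-\vec f_{RTN},\qquad
\vec s=\begin{bmatrix}
\tilde{\vec e}\cdot(\lambda_R\hat r+\hat\theta)\\ h-h_d\\ \hat h_d\cdot(\lambda_N\hat r+\hat\theta)
\end{bmatrix},
\end{equation}
where the sign is taken componentwise and
\begin{equation}\label{eq:FG}
F=\begin{bmatrix}
-h/\mu&(2\lambda_Rh-r\dot r)/\mu&-re_{dN}/h\\ 0&r&0\\ 0&0&rh_{dN}/h
\end{bmatrix},\qquad
G=\frac h{r^2}\begin{bmatrix}
\lambda_R\tilde e_T-\tilde e_R-1\\ 0\\ \lambda_Nh_{dT}-h_{dR}
\end{bmatrix}.
\end{equation}
The triangular matrix $F$ is invertible because $h_{dN}=\cos\beta>0$. The gain $K$ is diagonal and positive, and it may depend on state and time. We set $\vec\alpha=F\vec d_{RTN}$ and $\varepsilon=(\tilde e_R^2+\tilde e_T^2)^{1/2}$.

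\begin{theorem}\label{th:main}
Consider a motion under the law in Eq.~\ref{eq:law} that satisfies Assumptions \ref{as:1} and \ref{as:2}, with $K_{j,j}\ge|\alpha_j|$ for $j=1,2,3$.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\begin{equation}\label{eq:reach}
|s_j(t)|\le\max\Bigl\{0,\ |s_j(0)|-\int_0^t\bigl(K_{j,j}-|\alpha_j|\bigr)\,d\tau\Bigr\},
\end{equation}
and the surface $\vec s=0$ is never left once reached. If $K_{j,j}\ge|\alpha_j|+\eta_j$ for constants $\eta_j>0$, it is reached no later than $t=\max_j|s_j(0)|/\eta_j$.

\item[(b)] If $\vec s(t_0)=0$, then for $t\ge t_0$, with $\Delta\theta=\theta(t)-\theta(t_0)$,
\begin{equation}\label{eq:decay}
h=h_d,\qquad
\varepsilon=\varepsilon(t_0)\exp(-\lambda_R\Delta\theta),\qquad
\sin\beta=\sin\beta(t_0)\exp(-\lambda_N\Delta\theta).
\end{equation}
Moreover, $(\vec h,\vec e)\to(\vec h_d,\vec e_d)$ as $t\to\infty$ if and only if $\theta\to\infty$ or the two pairs already agree at $t_0$.
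\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Eqs.~\ref{eq:binet}--\ref{eq:e}, for any constant vector $\vec c$ and constant $\lambda$,
\begin{align*}
\frac d{dt}\bigl[\vec c\cdot(\lambda\hat r+\hat\theta)\bigr]
&=\dot\theta(\lambda c_T-c_R)+\frac{rc_N}{h}a_N,\\
\frac d{dt}\bigl[\lambda e_R+e_T\bigr]
&=\dot\theta(\lambda e_T-e_R-1)-\frac h\mu a_R+\frac{2\lambda h-r\dot r}{\mu}a_T.
\end{align*}
The second line minus the first, with $\vec c=\vec e_d$ and $\lambda=\lambda_R$, is $\dot s_1$. The first line, with $\vec c=\hat h_d$ and $\lambda=\lambda_N$, is $\dot s_3$. Together with $\dot s_2=ra_T$ and Eq.~\ref{eq:law}, this gives
\begin{equation}\label{eq:sdot}
\dot{\vec s}=F\vec a_{RTN}+G=\vec\alpha-K\sgn(\vec s).
\end{equation}
Hence $\frac d{dt}|s_j|\le-(K_{j,j}-|\alpha_j|)\le0$ on every interval where $s_j\neq0$. So $s_j$ cannot leave zero, and integration proves (a).

(b) For $t\ge t_0$ we have $\vec s=0$, so $h=h_d$. Differentiate the residuals in Eq.~\ref{eq:res} using Eq.~\ref{eq:binet}, and compare with Eq.~\ref{eq:e}:
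\begin{equation}\label{eq:key}
(x,x')=(\tilde e_R,\tilde e_T),\qquad (z,z')=(h_{dR},h_{dT}).
\end{equation}
The conditions $s_1=s_3=0$ therefore read
\begin{equation}\label{eq:linear}
x'=-\lambda_Rx,\qquad z'=-\lambda_Nz.
\end{equation}
This proves Eq.~\ref{eq:decay}, because $\varepsilon^2=(1+\lambda_R^2)x^2$ and $\sin^2\beta=h_{dR}^2+h_{dT}^2=(1+\lambda_N^2)z^2$.

Finally, $\|\vec h-\vec h_d\|=2h_d\sin(\beta/2)$ with $\beta<90^\circ$, and $|\tilde e_N|=|\vec e_d\cdot\hat h|\le e_d\sin\beta$ since $\vec e_d\perp\hat h_d$. So the pair $(\vec h-\vec h_d,\tilde{\vec e})$ vanishes, or tends to zero, exactly when $(\varepsilon,\sin\beta)$ does. The last claim now follows from Eq.~\ref{eq:decay}.
\end{proof}

\begin{remark}
The condition $K_{j,j}\ge\max|\alpha_j|$ of \cite{NP} implies the hypothesis of the theorem, whether the maximum is over time or over admissible disturbances. Adding arbitrarily small positive constants to such gains provides the margin.
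\end{remark}

\begin{remark}
Equation \ref{eq:key} shows that, on $h=h_d$, the variables $s_1$ and $s_3$ have the conventional form $y'+\lambda y$ of sliding mode control \cite{slotine}, with the angle in place of time.
\end{remark}

Since $\dot\theta=h_d/r^2$ on the surface, every bounded sliding motion converges. For elliptic targets, convergence can also be guaranteed in advance.

\begin{corollary}\label{cor:ell}
In Theorem \ref{th:main}(b), $\theta\to\infty$, and hence $(\vec h,\vec e)\to(\vec h_d,\vec e_d)$, in each of these cases:
\begin{enumerate}
\item[(i)] $e_d<1$ and $\tilde e_R(t_0)>-(1-e_d)$, for any $\lambda_R>0$;
\item[(ii)] $e_d\le\lambda_R/\sqrt{1+\lambda_R^2}$, wherever the surface is reached.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), Eq.~\ref{eq:linear} gives $p/r=1+\vec e_d\cdot\hat r+x\ge1-e_d+\min\{0,x(t_0)\}>0$, so $r$ is bounded. In case (ii), $s_1=0$ gives
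\[
\lambda_Re_R+e_T=\vec e_d\cdot(\lambda_R\hat r+\hat\theta)\ge-e_d\sqrt{1+\lambda_R^2}\ge-\lambda_R.
\]
By Eq.~\ref{eq:e}, this says $r\dot r\le\lambda_Rh_d$. Thus $r^2$ grows at most linearly in $t$, and $\int h_d/r^2\,dt$ diverges.
\end{proof}

For the value $\lambda_R=2$ used in \cite{NP}, case (ii) covers $e_d\le2/\sqrt5\approx0.894$. This includes the two elliptic targets of that paper, which have $e_d=0.6$ and $e_d=0.1$.

\section{Illustrative Examples}

The following examples explain the differences between Theorem \ref{th:main} and \cite[Theorem 2]{NP}. The identity $\dot{\vec s}=F\vec a_{RTN}+G$ holds on every smooth curve satisfying the two assumptions, and $F$ is invertible. Such a curve is therefore a closed-loop motion as soon as $\dot{\vec s}=\vec\alpha-K\sgn(\vec s)$. The motions constructed below use only the ordinary value $\sgn(0)=0$.

\subsection{Gains Without a Margin}

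Work in dimensionless units and let $\vec e_d=0$. Choose $h_\infty>h_d$, $D_T>0$ and a small $\delta\ge0$. Move in the desired plane, with $\hat h=\hat h_d$, according to
\[
h(t)=h_\infty+\delta\exp(-t),\qquad
\dot r=\lambda_R\Bigl(\frac hr-\frac\mu h\Bigr),\qquad r(0)=\frac{h_\infty^2}{\mu}.
\]
As $\dot r$ has the sign of $h^2/\mu-r$, the radius stays between $h_\infty^2/\mu$ and $h(0)^2/\mu$. By Eq.~\ref{eq:e}, $\vec s=(0,h-h_d,0)^{\mathrm T}$. Take the bounded disturbance
\[
d_T=D_T+\dot h/r,\qquad d_R=(2\lambda_R-r\dot r/h)\,d_T,\qquad d_N=0,
\]
and the gain $K_{2,2}=rD_T$, with $K_{1,1}$ and $K_{3,3}$ as large as desired. Then $\vec\alpha=(0,rD_T+\dot h,0)^{\mathrm T}$, so $\dot{\vec s}=\vec\alpha-K\sgn(\vec s)$.

For small $\delta$ we have $0<d_T\le D_T$, so the gain condition of \cite{NP} holds. Nevertheless, $s_2\to h_\infty-h_d>0$. For $\delta=0$ the motion is a circle of the wrong radius, with constant gains. For $\delta>0$ the gain inequality is even strict at every instant.

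\subsection{Escape on the Sliding Surface}

Suppose that $e_d>\lambda_R/\sqrt{1+\lambda_R^2}$. There is then an open interval of angles $\varphi_*$ for which
\[
m=\lambda_R+e_d(\lambda_R\cos\varphi_*-\sin\varphi_*)<0.
\]
Choose one with $c=1+e_d\cos\varphi_*\ne0$, and put
\[
q(\varphi)=1+e_d\cos\varphi-c\exp\bigl(-\lambda_R(\varphi-\varphi_*)\bigr).
\]
At $\varphi_*$ this function vanishes and has slope $m$, so it is positive on some interval $[\varphi_0,\varphi_*)$.

Let $\varphi$ be the polar angle in the desired plane, measured from $\vec e_d$ about $\hat h_d$. Starting at $\varphi_0$, traverse the curve $r=p/q(\varphi)$ with $\dot\varphi=h_d/r^2$. The travel time $\int p^2/(h_dq^2)\,d\varphi$ diverges at $\varphi_*$, so the curve is defined for all $t\ge0$. Along it, $\vec h=\vec h_d$, $z=0$ and $x'=-\lambda_Rx$, so $\vec s\equiv0$. It is thus a closed-loop motion for $\vec d=0$ and any $K$. However, $r\to\infty$ and $\tilde e_R\to-c\ne0$.

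The threshold in Corollary \ref{cor:ell}(ii) is therefore sharp. An elliptic instance is $e_d=1/2$, $\lambda_R=1/4$ and $\varphi_*=\pi/2$.

\subsection{Hyperbolic Targets}

For a hyperbola, the failure of the angle condition does not depend on the choice of parameters.

\begin{proposition}
If $e_d>1$, then $\theta$ is bounded on every motion covered by Theorem \ref{th:main}(b). Consequently, $(\vec h,\vec e)\to(\vec h_d,\vec e_d)$ only if the two pairs already agree at $t_0$.
\end{proposition}

\begin{proof}
Suppose that $\theta\to\infty$, so that $x,z\to0$. Since $|z|\le\sin\beta<1$, the vector $\hat r$ has a continuous longitude $\varphi$ about $\hat h_d$, measured from $\vec e_d$. For $t\ge t_0$,
\[
\varphi'=\frac{\hat h_d\cdot(\hat r\times\hat r')}{1-z^2}
=\frac{\cos\beta}{1-z^2}\ge\cos\beta(t_0)>0.
\]
Hence $\varphi$ is an odd multiple of $\pi$ along a sequence of times tending to infinity. Along that sequence, $p/r=1-e_d\sqrt{1-z^2}+x\to1-e_d<0$, which is impossible.
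\end{proof}

This is compatible with the good flyby performance reported in \cite{NPflyby}. By Eq.~\ref{eq:decay}, half a revolution on the surface with $\lambda_R=\lambda_N=2$ divides $\varepsilon$ and $\sin\beta$ by $\exp(2\pi)\approx535$.

\section{Conclusions}

The sliding motion of the Negri--Prado law reduces to two uncoupled linear equations for the residuals of the desired conic. This gives a short proof of the corrected convergence theorem, together with exact decay rates in the swept angle. Under the nonsingularity assumptions, any fixed gain margin brings the particle to the surface in finite time. The remaining error, if nonzero, then tends to zero exactly when the angle is unbounded. That is guaranteed when $e_d\le\lambda_R/\sqrt{1+\lambda_R^2}$, it can fail for every larger eccentricity, and it always fails for $e_d>1$.

\begin{thebibliography}{99}

\bibitem{aguiar}
A.~P. Aguiar, J.~P. Hespanha, and P.~V. Kokotovi\'c.
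Path-following for nonminimum phase systems removes performance limitations.
{\em IEEE Transactions on Automatic Control}, 50(2):234--239, 2005.

\bibitem{burdet}
C.~A. Burdet.
Le mouvement Keplerien et les oscillateurs harmoniques.
{\em Journal f\"ur die reine und angewandte Mathematik}, 238:71--84, 1969.

\bibitem{chang}
D.~E. Chang, D.~F. Chichka, and J.~E. Marsden.
Lyapunov-based transfer between elliptic Keplerian orbits.
{\em Discrete and Continuous Dynamical Systems, Series B}, 2(1):57--67, 2002.

\bibitem{filippov}
A.~F. Filippov.
{\em Differential Equations with Discontinuous Righthand Sides}.
Kluwer, 1988.

\bibitem{goldstein}
H.~Goldstein, C.~Poole, and J.~Safko.
{\em Classical Mechanics}.
Pearson, third edition, 2014.

\bibitem{NP}
R.~B. Negri and A.~F.~B.~A. Prado.
Robust path-following for Keplerian orbits.
arXiv:2012.01954, 2020.

\bibitem{NPkeep}
R.~B. Negri and A.~F.~B.~A. Prado.
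Autonomous and robust orbit-keeping for small-body missions.
{\em Journal of Guidance, Control, and Dynamics}, 45(3):587--598, 2022.

\bibitem{NPflyby}
R.~B. Negri and A.~F.~B.~A. Prado.
Study on autonomous gravity-assists with a path-following control.
{\em Advances in the Astronautical Sciences}, 176:1857--1875, 2022. arXiv:2307.06185.

\bibitem{NPexpl}
R.~B. Negri, A.~F.~B.~A. Prado, R.~A.~J. Chagas, and R.~V. de Moraes.
Autonomous rapid exploration in close-proximity of asteroids.
{\em Journal of Guidance, Control, and Dynamics}, 47(5), 2024.

\bibitem{peterson}
J.~T.~A. Peterson, M.~Majji, and J.~L. Junkins.
Projective transformations for regularized central-force dynamics: Hamiltonian formulation.
arXiv:2506.22681, 2025.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li.
{\em Applied Nonlinear Control}.
Prentice Hall, 1991.

\bibitem{yao}
W.~Yao and M.~Cao.
Path following control in 3D using a vector field.
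{\em Automatica}, 117:108957, 2020.

\end{thebibliography}

\end{document}
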